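\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\bar{\bf x}}
\newcommand{\tx}{\tilde{\bf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}

\title{An Optimal One-Scan Safe Screening Rule\\ for Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening removes features from an $\ell_1$-regularized logistic regression problem before it is solved, with a proof that their coefficients are zero. The Slores rule of Wang et al.\ does this in one scan of the data. However, it may remove nothing, and the error of its bound does not decrease as samples are added. In this paper, we present a {\bf o}ne-scan {\bf s}parse {\bf lo}gistic {\bf re}gression {\bf s}creening rule (Oslores) whose error tends to zero. It reads the $m$ samples once in random order, stores $O(1)$ numbers for each of the $p$ features, and is safe for every order. For arbitrary normalized data and penalty $\lambda$, with high probability it discards every feature whose dual constraint has slack larger than $O(\lambda^{-1/2}(\log(mp)/m)^{1/6})$. We also prove that, for $p\ge\sqrt m$ and $m\ge\lambda^{-9}\,\mathrm{polylog}\,p$, this rate is optimal in both $m$ and $\lambda$, up to logarithmic factors, among safe rules that scan the samples once with comparable memory. No such rule that uses a fixed order attains a polynomial rate in $m$.
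\end{abstract}

\section{Introduction}

Logistic regression (LR) is a standard classifier for text, genomic and medical data. When there are many features, an $\ell_1$ penalty is commonly added to the loss, since it controls over-fitting and sets most coefficients to zero \cite{Koh}. A solver for the penalized problem may then spend much of its time on features that do not appear in the final model.

Screening aims to remove such ``inactive'' features in advance. El Ghaoui et al.\ \cite{ElGhaoui} introduced ``safe'' rules, which never remove a feature with a nonzero coefficient. The strong rules of Tibshirani et al.\ \cite{Tibshirani} give up this guarantee. Wang et al.\ \cite{Wang} proposed Slores, a safe rule for the $\ell_1$ regularized LR that needs one scan of the data. It encloses the dual solution in a ball cut by a half-space, starting from the solution at a larger penalty. Liu et al.\ \cite{Liu} derived safe regions from variational inequalities, Pan and Xu \cite{Pan} found a smaller ball for LR, and Tran et al.\ \cite{Tran} showed that the known safe balls are instances or relaxations of a single one. A second line of work screens while the solver runs. The Gap Safe rules \cite{Fercoq,Ndiaye} and their refinements \cite{Dantas,Tran} reach any accuracy after enough iterations \cite{Complexity}, but the data are scanned both to produce a primal-dual pair and to evaluate its gap. To our knowledge, no safe rule was known to have vanishing error after a single scan.

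In this paper, we give such a rule, called ``Oslores'', and determine the best possible error. Let $\theta^*$ be the dual solution and $\x^j$ the $j^{th}$ feature. The main theorem of \cite{Wang} provides a bound $T_j\ge|\langle\theta^*,\x^j\rangle|$ and discards the feature when $T_j<m\lambda$. Our Theorem \ref{thm:main} makes this statement two-sided:
\[
|\langle\theta^*,\x^j\rangle|\ \le\ T_j\ \le\ |\langle\theta^*,\x^j\rangle|+m\cdot\frac{14}{\sqrt\lambda}\left(\frac{\log(6m(p+1)/\delta)}{m}\right)^{1/6}.
\]
The left inequality always holds. The right one holds for all $j$ with probability $1-\delta$ over the order of the scan. We assume only that the features are normalized in the Euclidean norm, and no solution at another penalty is needed. Theorem \ref{thm:lower} shows that the error $\lambda^{-1/2}m^{-1/6}$ is optimal up to logarithmic factors.

A small example illustrates the difference. Take balanced labels and $\lambda=0.1$. Let the first feature equal the label, and let the others be $\pm1$ vectors orthogonal to it and to the constant vector. Then $\theta^*=(0.1,\dots,0.1)$ and $\langle\theta^*,\x^j\rangle=0$ for all $j\ge2$. Started at $\lambda_{max}=0.5$, Slores has squared radius $0.184\ldots\times m$, and its half-space lies at distance $0.4\sqrt m$ from the centre. It returns $T_j\approx0.155\,m$ and discards nothing, whatever $m$ is. Oslores discards all $p-1$ inactive features with high probability once $m/\log(mp)$ is large.

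Several of our tools are borrowed. Theorem \ref{thm:ball} is the Gap Safe sphere combined with the bounded-domain device of D\"unner et al.\ \cite{Dunner}. The scan uses signed multiplicative weights \cite{Kivinen} with the update of Cesa-Bianchi et al.\ \cite{CMS}, and iterate averaging as in \cite{CCG}. Solving a convex program in random order by online learning is an idea of Agrawal and Devanur \cite{Agrawal}; see also \cite{Gupta}. The closest screening method is that of Liang and Poon \cite{Liang}, who accumulate an online duality gap along stochastic iterations for an expected loss. Our contributions are a one-scan certificate that holds with certainty for the finite problem, its rate, and the matching lower bound.

\section{Basics and Motivations}\label{sec:basics}

In this section, we recall the dual problem and define the quantity by which we measure a rule. We are given samples ${\bf x}_i\in\R^p$ with labels $b_i\in\{1,-1\}$, $i=1,\dots,m$. The two classes have sizes $m^+,m^-\ge1$. We treat the intercept $c$ as a coordinate with index $0$. Thus ${\bf w}=(c,\beta)\in\R^{p+1}$, $\x_i=b_i(1,{\bf x}_i)$, and $\x^0={\bf b},\x^1,\dots,\x^p$ are the columns of the matrix with rows $\x_i$. Let $\pi_0=0$ and $\pi_j=\lambda>0$ for $j\ge1$. With $\ell(y)=\log(1+e^{-y})$, the problem is
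\begin{equation}\tag{LRP$_\lambda$}\label{primal}
P^*=\min_{\bf w}\ \Big\{P({\bf w})=\frac1m\sum_{i=1}^m\ell(\langle\x_i,{\bf w}\rangle)+\Omega({\bf w})\Big\},\qquad\Omega({\bf w})=\sum_{j=0}^p\pi_j|w_j|=\lambda\|\beta\|_1.
\end{equation}
Let $f(y)=y\log y+(1-y)\log(1-y)$, with $f(0)=f(1)=0$. The dual problem is
\begin{equation}\tag{LRD$_\lambda$}\label{dual}
\min_{\theta\in[0,1]^m}\ \Big\{g(\theta)=\frac1m\sum_{i=1}^mf(\theta_i):\ |\langle\theta,\x^j\rangle|\le m\pi_j,\ j=0,\dots,p\Big\}.
\end{equation}
We use the following standard facts \cite{Koh,Wang}. The dual has a unique solution $\theta^*$, and $P^*=-g(\theta^*)$. Every primal solution ${\bf w}^*=(c^*,\beta^*)$ satisfies $\theta_i^*=1/(1+\exp\langle\x_i,{\bf w}^*\rangle)$ and
\begin{equation}\tag{R1}\label{rule}
|\langle\theta^*,\x^j\rangle|<m\lambda\ \Rightarrow\ \beta^*_j=0.
\end{equation}
Moreover, $\beta^*=0$ when $\lambda>\lambda_{max}=\frac1m\max_{j\ge1}|\langle\theta_{max},\x^j\rangle|$, where $[\theta_{max}]_i$ is the fraction of samples whose label is $-b_i$.

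Throughout, the features are normalized so that
\begin{equation}\label{norm}
\|\x^j\|_2^2\le m,\qquad j=1,\dots,p.
\end{equation}
This holds for standardized data. In general it only requires a known bound on the norms, because dividing the features and $\lambda$ by the same number does not change the supports of the solutions. By the Cauchy--Schwarz inequality, $\lambda_{max}\le\sqrt{m^+m^-}/m$. We may therefore assume
\begin{equation}\label{range}
0<\lambda\le\sqrt{m^+m^-}/m\le1/2,
\end{equation}
since all features can be discarded for larger $\lambda$.

We call $\Delta_j=\lambda-\frac1m|\langle\theta^*,\x^j\rangle|$ the ``{\it margin}'' of the $j^{th}$ feature. The ideal rule (\ref{rule}) discards all features with a positive margin. An implementable rule should discard all features with margin above a small number $\varepsilon$. If every sample is repeated the same number of times, then the margins are unchanged, and so is the bound $T_j/m$ of Slores. Hence Slores gains nothing from the larger sample.

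In Section \ref{sec:ball}, we derive a ball containing $\theta^*$ that depends only on a few sums over the samples. In Section \ref{sec:scan}, we show how one scan makes this ball small. We state the rule in Section \ref{sec:rule} and its optimality in Section \ref{sec:lower}.

\section{Estimating the Upper Bound from an Infeasible Dual Point}\label{sec:ball}

In this section, we bound $|\langle\theta^*,\x^j\rangle|$ by means of an arbitrary point of $[0,1]^m$. A point assembled during a scan will violate the dual constraints slightly. The following lemma lets us charge for the violation.

\begin{lemma}\label{lem:R}
Assume (\ref{norm}) and (\ref{range}), and let $R=3/\lambda\ge6$. Then $P^*\le1$, and every solution of (\ref{primal}) satisfies $\|{\bf w}^*\|_1\le R$.
\end{lemma}

We will often use the following identity. For $y\in\R$ and $a\in[0,1]$, direct calculation and Pinsker's inequality give
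\begin{equation}\label{fenchel}
\ell(y)+f(a)+ay=\mathrm{KL}\Big(a\,\Big\|\,\frac1{1+e^y}\Big)\ge2\Big(a-\frac1{1+e^y}\Big)^2,
\end{equation}
where KL is the relative entropy of two Bernoulli laws.

\begin{theorem}\label{thm:ball}
Assume (\ref{norm}) and (\ref{range}). Let $\theta\in[0,1]^m$ and $U\ge P^*$, and define
\begin{equation}\label{gap}
G=U+g(\theta)+R\max_{0\le j\le p}\Big(\tfrac1m|\langle\theta,\x^j\rangle|-\pi_j\Big)_+,\qquad T_j=|\langle\theta,\x^j\rangle|+\sqrt{mG/2}\,\|\x^j\|_2.
\end{equation}
Then $\|\theta-\theta^*\|_2^2\le mG/2$, and $0\le T_j-|\langle\theta^*,\x^j\rangle|\le m\sqrt{2G}$ for all $j$.
\end{theorem}

\begin{proof}
Apply (\ref{fenchel}) with $y=\langle\x_i,{\bf w}^*\rangle$ and $a=\theta_i$, and average over $i$. This yields
\[
\frac2m\|\theta-\theta^*\|_2^2\le P^*+g(\theta)+\sum_{j=0}^p\Big(\frac{w_j^*}m\langle\theta,\x^j\rangle-\pi_j|w_j^*|\Big)\le G,
\]
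where the last step uses Lemma \ref{lem:R}. Hence $|\langle\theta-\theta^*,\x^j\rangle|\le\sqrt{mG/2}\,\|\x^j\|_2\le m\sqrt{G/2}$, which gives both bounds on $T_j$.
\end{proof}

Notice that $\theta$ enters (\ref{gap}) only through sums over the samples. We may thus choose $\theta_i$ while the $i^{th}$ sample is in view and then forget both.

\section{Computing the Upper Bound in One Scan}\label{sec:scan}

In this section, we construct $\theta$ and $U$. Fix $\delta\in(0,1)$ and set
\begin{equation}\label{param}
L=\log\frac{6m(p+1)}\delta,\qquad\alpha=(L/m)^{1/3},\qquad n=\lceil\alpha m\rceil.
\end{equation}
We assume $m\ge64L$, since the error bound is trivial for smaller $m$. Then $\alpha\le1/4$ and $n\le2\alpha m\le m/2$. We number the samples $t=1,\dots,m$ in the order in which they are read. Let $\tx_t$ be $\x_t$ with every entry clipped to $[-1/\alpha,1/\alpha]$. Because $(|x|-1/\alpha)_+\le\alpha x^2/4$, we have
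\begin{equation}\label{clip}
\sum_{t=1}^m|\bar x_{tj}-\tilde x_{tj}|\le\alpha m/4,\qquad j=0,\dots,p.
\end{equation}

To construct $\theta$, we keep weights $\omega_{j,\xi}$ for $j=0,\dots,p$ and $\xi=\pm1$, all initially equal to $1$. At each step $t\le m-n$, we compute ${\bf w}_t$ and $\theta_t$ and then update the weights:
\begin{equation}\label{update}
w_{tj}=R\,\frac{\omega_{j,+}-\omega_{j,-}}{1+\sum_{j',\xi}\omega_{j',\xi}},\qquad
\theta_t=\frac1{1+\exp\langle\tx_t,{\bf w}_t\rangle},\qquad
\omega_{j,\xi}\leftarrow\omega_{j,\xi}\Big(1+\frac\alpha4(\xi\theta_t\tilde x_{tj}-\pi_j)\Big).
\end{equation}
For $t>m-n$ we set $\theta_t=0$. The factors in (\ref{update}) lie in $[1/2,3/2]$, so the weights stay positive and $\|{\bf w}_t\|_1\le R$.

To construct $U$, we need to bound the objective at one fixed point, and the samples used to find this point cannot be read again. We therefore stop searching after $n$ samples. Let $\hat{\bf w}=\frac1n\sum_{t\le n}{\bf w}_t$ and $a_j=\sum_{t\le n}|\bar x_{tj}|$, and define
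\begin{equation}\label{U}
U=\Omega(\hat{\bf w})+\frac1m\Big(n+\sum_{j=0}^pa_j|\hat w_j|+\sum_{t>n}\ell(\langle\x_t,\hat{\bf w}\rangle)\Big).
\end{equation}
Since $\ell(y)\le1+|y|$, we have $U\ge P(\hat{\bf w})\ge P^*$ for every order. Learning from $n$ samples costs about $R\sqrt{L/n}$, and the worst-case treatment of those samples costs about $Rn/m$. The choice (\ref{param}) balances the two.

The analysis rests on a regret bound. Define
\[
Y_t=\ell(\langle\tx_t,{\bf w}_t\rangle)+\Omega({\bf w}_t),\qquad M_N=\max_{0\le j\le p}\Big(\Big|\sum_{t\le N}\theta_t\tilde x_{tj}\Big|-N\pi_j\Big)_+.
\]

\begin{lemma}\label{lem:regret}
Let $n\le N\le m-n$, and suppose that $\sum_{t\le N}\tilde x_{tj}^2\le3N$ for all $j$. Then
\[
\sum_{t\le N}\big(Y_t+f(\theta_t)\big)+RM_N\le6R\alpha N.
\]
\end{lemma}

With $N=n$ the lemma controls $U$, and with $N=m-n$ it controls $\theta$. Together they give the following theorem, whose proof is in the appendix.

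\begin{theorem}\label{thm:gap}
Assume (\ref{norm}), (\ref{range}) and $m\ge64L$. If the order is uniformly random, then with probability at least $1-\delta$ the number $G$ defined by (\ref{gap}), (\ref{update}) and (\ref{U}) satisfies $G\le32R\alpha$.
\end{theorem}

\section{The Proposed Oslores Rule for $\ell_1$ Regularized Logistic Regression}\label{sec:rule}

We can now combine (\ref{rule}) with the bound $T_j$. Algorithm \ref{alg} returns the set $\mathcal R$ of features to be passed to a solver.

\begin{algorithm}[h]
\caption{$\mathcal R=\mathrm{Oslores}(\{{\bf x}_i\},{\bf b},\lambda,\delta)$}\label{alg}
\begin{algorithmic}
\STATE Draw a uniformly random order. Set all weights to $1$ and all sums to $0$.
\FOR{$t=1$ {\bf to} $m$}
\STATE Read $\x_t$. If $t\le m-n$, apply (\ref{update}); otherwise set $\theta_t=0$.
\STATE Add the $t^{th}$ term to $g(\theta)$, and to $\langle\theta,\x^j\rangle$ and $\|\x^j\|_2^2$ for each $j$.
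\STATE If $t\le n$, add the $t^{th}$ term to $\hat{\bf w}$ and to each $a_j$; otherwise add $\ell(\langle\x_t,\hat{\bf w}\rangle)$ to the last sum in (\ref{U}).
\ENDFOR
\STATE Compute $U$ by (\ref{U}), and $G$ and $T_1,\dots,T_p$ by (\ref{gap}).
\STATE {\bf Return:} $\mathcal R=\{j\ge1:T_j\ge m\lambda\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oslores]\label{thm:main}
Assume (\ref{norm}), (\ref{range}) and $m\ge64L$, and let $\varepsilon=14\lambda^{-1/2}(L/m)^{1/6}$.
\begin{enumerate}
\item[a).] For every order, $T_j\ge|\langle\theta^*,\x^j\rangle|$ for all $j$. Hence $\beta^*_j=0$ for every solution and every $j\notin\mathcal R$.
\item[b).] With probability at least $1-\delta$, we have $T_j\le|\langle\theta^*,\x^j\rangle|+\varepsilon m$ for all $j$. In this event, every feature with $\Delta_j>\varepsilon$ is discarded.
\item[c).] The rule reads each sample once, uses $O(mp)$ operations, and stores $O(p)$ numbers. With suitable rounding, $O(\log(mp/\lambda))$ bits per number suffice.
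\end{enumerate}
\end{theorem}

\begin{proof}
Part a) follows from $U\ge P^*$, Theorem \ref{thm:ball} and (\ref{rule}). By Theorem \ref{thm:gap}, $\sqrt{2G}\le\sqrt{192\alpha/\lambda}<\varepsilon$ with probability at least $1-\delta$, so Theorem \ref{thm:ball} gives part b). The counts in part c) are read off Algorithm \ref{alg}, and rounding is treated in Appendix \ref{app:round}.
\end{proof}

Suppose that the inputs of Slores are also available: a dual solution $\theta_0^*$ at a larger penalty and the index $j_0$ of a constraint active there. The Slores bound \cite[Theorem 8]{Wang} involves $\x^j$ only through its inner products with $\theta_0^*$, ${\bf b}$, $\x^{j_0}$ and itself. These can be accumulated in the same scan. If we use the smaller of the two bounds, parts a) and b) remain true, and every feature discarded by Slores is discarded too. Several values of $\lambda$ can also share one scan, each with its own $O(p)$ numbers.

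\section{Comparison with All One-Scan Rules}\label{sec:lower}

In this section, we show that the error in Theorem \ref{thm:main} cannot be substantially reduced. A ``{\it one-scan rule with $k$ bits per feature}'' has free access to $m$, $p$, $\lambda$, the labels and a random seed. From these it chooses an order, and it reads the samples once in that order. Between two samples it keeps one of at most $2^{kp}$ states. The state is updated by arbitrary functions, with no limit on computation, and the final state determines the discarded features. The rule is {\it safe} if, for every seed and every data set satisfying (\ref{norm}), all solutions of (\ref{primal}) vanish on the discarded features.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C>0$ with the following property. Let $0<\lambda\le1/10$, let $k\ge1$ be an integer, and let $m$ be a positive multiple of $8$ with $p\ge\sqrt m$ and $m\ge Ck^2\lambda^{-9}\log^3p$. For every safe one-scan rule with $k$ bits per feature, there is a data set satisfying (\ref{norm}) in which at least $p/2$ features have margin at least $\varepsilon$, and with probability at least $0.9$ the rule discards none of them. Here
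\begin{enumerate}
\item[a).] $\varepsilon=c_1\lambda^{-1/2}(km)^{-1/6}$ in general;
\item[b).] $\varepsilon=c_1\min\{\lambda,(\lambda k)^{-1/2}\}$ if the order does not depend on the seed.
\end{enumerate}
\end{theorem}

Oslores has $k=O(\log(mp/\lambda))$. For fixed $\delta$ and this $k$, Theorem \ref{thm:main} and part a) differ by a factor $O(\log^{1/3}(mp/\lambda))$. Part b) explains why the order must be random. It applies to any safe rule computed from a bounded number of $O(\log m)$-bit sums per feature, and in particular to any sharper region built from the sums that Slores collects at $\lambda_{max}$. For fixed $\lambda$, such a rule has worst-case error $\Omega(1/\sqrt{\log m})$.

The idea of the proof is as follows. A hidden set of features carries a signal of strength $\gamma$, which is too weak to be located from the first $\gamma^{-2}$ samples or so. We alter these samples, without changing the state of the rule, so that one in every $O(k)$ is nearly constant on the hidden set. If $\gamma^{-2}/k$ is much larger than $\gamma m$, the altered samples cancel the signal. This turns features with margin of order $\sqrt{\gamma/\lambda}$ into active ones, so a safe rule has to keep them. The details are in Appendix \ref{app:lower}.

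\section{Conclusions}

In this paper, we have shown that the optimal error of one-scan safe screening for the $\ell_1$ regularized LR, with a logarithmic number of bits per feature, is $\lambda^{-1/2}m^{-1/6}$ up to logarithmic factors in the range of Theorem \ref{thm:lower}. These are worst-case results with unoptimized constants, and we report no experiments. The guarantee is informative only when $m$ exceeds a large multiple of $\lambda^{-9}L$. The lower bound does not cover repeated scans, or scans that read one feature at a time. We leave open these models and the exact dependence on $k$.

\appendix
\section*{Appendix}

This appendix contains the proofs omitted above.

\section{Proof of Lemma \ref{lem:R}}

Since $\log(1+x)\le\sqrt x$, taking $\beta=0$ gives
\[
P^*\le\min_c\Big(\frac{m^+}me^{-c/2}+\frac{m^-}me^{c/2}\Big)=\frac{2\sqrt{m^+m^-}}m\le1.
\]
Hence $\|\beta^*\|_1\le1/\lambda$. Suppose $c^*\ne0$, and let $\rho$ be the fraction of samples with $b_ic^*<0$. Then $\lambda\le\sqrt\rho$ by (\ref{range}), and $P^*\le2\sqrt\rho$. Let $A=P^*-\lambda\|\beta^*\|_1$ be the average loss at ${\bf w}^*$. We use $\ell(y)\ge-y$ on the samples with $b_ic^*<0$ and $\ell\ge0$ on the others. With the Cauchy--Schwarz inequality and (\ref{norm}), this gives $A\ge\rho|c^*|-\sqrt\rho\,\|\beta^*\|_1$. Therefore
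\[
\rho|c^*|\le\frac{\sqrt\rho}\lambda\big(A+\lambda\|\beta^*\|_1\big)\le\frac{2\rho}\lambda,
\]
and $|c^*|\le2/\lambda$. \qed

\section{Proof of Lemma \ref{lem:regret}}

Let $\eta=\alpha/4$ and $d_{t,j,\xi}=\xi\theta_t\tilde x_{tj}-\pi_j$. We regard the term $1$ in the denominator of (\ref{update}) as an extra weight with $d_t=0$. Let $q_t$ be the vector of all $2p+3$ weights before step $t$, divided by their sum. Step $t$ multiplies this sum by $1+\eta\langle q_t,d_t\rangle\le\exp(\eta\langle q_t,d_t\rangle)$. Each weight is at most the sum, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. So every index $e$ satisfies
\[
\sum_{t\le N}d_{t,e}\le\sum_{t\le N}\langle q_t,d_t\rangle+\frac{\log(2p+3)}\eta+\eta\sum_{t\le N}d_{t,e}^2.
\]
We have $\log(2p+3)/\eta\le4L/\alpha=4\alpha^2m\le4\alpha N$. Also $d_{t,j,\xi}^2\le2\tilde x_{tj}^2+1/2$, so the last term is at most $2\alpha N$. Maximizing over $e$ yields $M_N\le\sum_{t\le N}\langle q_t,d_t\rangle+6\alpha N$. Finally,
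\[
R\langle q_t,d_t\rangle\le\theta_t\langle\tx_t,{\bf w}_t\rangle-\Omega({\bf w}_t)=-f(\theta_t)-Y_t,
\]
because the left side of (\ref{fenchel}) vanishes at $y=\langle\tx_t,{\bf w}_t\rangle$, $a=\theta_t$. \qed

\section{Proof of Theorem \ref{thm:gap}}

\subsection{Concentration}

We write $\avg$ for an arithmetic mean. Let $y\in\R^m$ satisfy $|y_i|\le1/\alpha$ and $\avg_iy_i^2\le1$, and let $I$ be a uniformly random subset of a given size $|I|\ge n$. We claim that
\begin{equation}\label{sample}
\Pr\Big\{\avg_{i\in I}y_i>\avg_iy_i+2\alpha\Big\}\le e^{-L}.
\end{equation}
By \cite[Theorem 4]{Hoeffding}, the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation with replacement. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\E\exp(\alpha\sum_{I}y_i)\le\exp(|I|(\alpha\avg_iy_i+\alpha^2))$. Markov's inequality and $\alpha^2|I|\ge L$ give (\ref{sample}).

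Fix a solution ${\bf w}^*$. We apply (\ref{sample}) to the vectors with entries $\alpha\tilde x_{ij}^2$, $\pm\theta_i^*\tilde x_{ij}$, $f(\theta_i^*)$ and $\ell(\langle\tx_i,{\bf w}^*\rangle)/(2R)$. They meet its hypotheses by (\ref{norm}), $0\le\ell(y)\le1+|y|$ and $\|{\bf w}^*\|_1\le R$. Using (\ref{clip}) and the feasibility of $\theta^*$, we obtain the following for all $j$, all $t\le m-n$ and $N\in\{n,m-n\}$. Each instance of a one-sided inequality fails with probability at most $e^{-L}$.
\begin{gather}
\avg_{i\le N}\tilde x_{ij}^2\le3,\qquad\avg_{i\ge t}\tilde x_{ij}^2\le3,\label{e1}\\
\Big|\avg_{i\ge t}\theta_i^*\tilde x_{ij}\Big|\le\pi_j+\tfrac94\alpha,\qquad\avg_{i\ge t}f(\theta_i^*)\le-P^*+2\alpha,\label{e2}\\
\avg_{i\le n}\ell(\langle\tx_i,{\bf w}^*\rangle)+\Omega({\bf w}^*)\le P^*+5R\alpha.\label{e3}
\end{gather}

Let $\E_t$ denote expectation given the first $t-1$ samples, which determine ${\bf w}_t$. Put $X_t=\ell(\langle\tx_t,{\bf w}_t\rangle)\ge0$ and
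\[
\bar Y_t=\E_tY_t=\avg_{i\ge t}\ell(\langle\tx_i,{\bf w}_t\rangle)+\Omega({\bf w}_t).
\]
Let $\sigma=\alpha/R$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the exponential of $\sum_{t\le N}\big(\sigma(\bar Y_t-Y_t)-\frac{\sigma^2}2\E_tX_t^2\big)$ has mean at most $1$. Hence, except with probability $e^{-L}$ for each $N\in\{n,m-n\}$,
\[
\sum_{t\le N}(\bar Y_t-Y_t)\le\frac L\sigma+\frac\sigma2\sum_{t\le N}\E_tX_t^2.
\]
When (\ref{e1}) holds, Minkowski's inequality gives $\E_tX_t^2\le(1+\sqrt3R)^2\le4R^2$. As $L/\sigma\le R\alpha N$, we then have
\begin{equation}\label{e4}
\sum_{t\le N}(\bar Y_t-Y_t)\le3R\alpha N.
\end{equation}
We have excluded at most $(3m+2)(p+1)+m+3\le6m(p+1)$ events. So (\ref{e1})--(\ref{e4}) hold together with probability at least $1-\delta$, and we assume them below.

\subsection{The Primal Bound}

By Lemma \ref{lem:R}, $\sum_{t\le n}(\theta_t\langle\tx_t,{\bf w}^*\rangle-\Omega({\bf w}^*))\le RM_n$. Lemma \ref{lem:regret}, (\ref{fenchel}) and (\ref{e3}) give
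\[
\avg_{t\le n}Y_t\le\avg_{t\le n}\big(-f(\theta_t)-\theta_t\langle\tx_t,{\bf w}^*\rangle\big)+\Omega({\bf w}^*)+6R\alpha\le P^*+11R\alpha.
\]
By convexity, $\ell\ge0$ and (\ref{e4}),
\[
\Omega(\hat{\bf w})+\frac1m\sum_{i>n}\ell(\langle\tx_i,\hat{\bf w}\rangle)\le\avg_{t\le n}\bar Y_t\le P^*+14R\alpha.
\]
By (\ref{e1}), $\frac1m\big(n+\sum_j|\hat w_j|\sum_{t\le n}|\tilde x_{tj}|\big)\le2\alpha(1+\sqrt3R)\le4R\alpha$. The two left sides add up to (\ref{U}) with clipped entries. Since $\ell$ is $1$-Lipschitz, (\ref{clip}) shows that undoing the clipping adds at most $R\alpha/4$. Thus $U\le P^*+19R\alpha$.

\subsection{The Dual Bound}

Let $N=m-n$. For $t\le N$, we apply (\ref{fenchel}) with $a=\theta_i^*$ and then (\ref{e2}):
\[
\bar Y_t\ge-\avg_{i\ge t}f(\theta_i^*)+\sum_j|w_{tj}|\Big(\pi_j-\Big|\avg_{i\ge t}\theta_i^*\tilde x_{ij}\Big|\Big)\ge P^*-2\alpha-\tfrac94R\alpha\ge P^*-3R\alpha.
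\]
By (\ref{e4}), $\sum_{t\le N}Y_t\ge N(P^*-6R\alpha)$. Lemma \ref{lem:regret} then yields $\sum_{t\le N}f(\theta_t)+RM_N\le-NP^*+12R\alpha N$. Recall that $\theta_t=0$ for $t>N$ and that $P^*\le1$. Using (\ref{clip}) once more,
\[
g(\theta)+R\max_j\Big(\tfrac1m|\langle\theta,\x^j\rangle|-\pi_j\Big)_+\le-P^*+\frac nm+12R\alpha+\frac{R\alpha}4\le-P^*+13R\alpha.
\]
Adding the bound on $U$ proves $G\le32R\alpha$. \qed

\section{Rounding in Theorem \ref{thm:main}}\label{app:round}

Store the logarithms of the weights, so that all stored numbers are $O(m/\lambda)$ in absolute value. After each sample, round them to multiples of $\varrho=(\lambda/(mp))^{C'}$ for a large absolute constant $C'$. Define ${\bf w}_t$ and $\theta_t$ from the stored weights, and use the stored $\hat{\bf w}$ in (\ref{U}). Each accumulated sum is then off by at most $m\varrho$. We add this amount to the sums, and to the absolute values of the inner products, so that $G$ and $T_j$ are overestimated. This preserves part a), since Theorem \ref{thm:ball} allows any $\theta$ and (\ref{U}) allows any $\hat{\bf w}$.

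In the proof of Lemma \ref{lem:regret}, rounding adds at most $2N\varrho/\eta$ to the bound on $M_N$. The stored $\hat{\bf w}$ is within $m(p+1)\varrho$ of the exact average in the $\ell_1$ norm, and (\ref{U}) is $2$-Lipschitz in that norm. Since $\alpha\ge m^{-1/3}$, for large $C'$ these changes raise the bound on $T_j/m$ by less than $(14-\sqrt{192})\sqrt{\alpha/\lambda}$. So part b) is preserved as well. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{A Family of Data Sets}

Let $0<\kappa\le c_0\lambda$, where $c_0$ is a sufficiently small absolute constant, and put
\[
\gamma=10\lambda\kappa^2\le\kappa^2,\qquad s=(\lambda\kappa)^{-2}=10/(\lambda\gamma).
\]
We use one {\it anchor} feature, $q=\lceil p/3\rceil$ {\it candidate} features indexed by $u$, and $p-q-1\ge p/2$ identical {\it target} features. The samples form four groups $I_1,\dots,I_4$ of size $m/4$, each with balanced labels. The entries $\bar x_{ij}$ are as follows, where $z_{iu}\in\{1,-1\}$.
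\[
\begin{array}{c|ccc}
&\text{anchor}&\text{candidate }u&\text{targets}\\\hline
I_1&10\lambda&10\lambda&10\lambda+\kappa/20\\
I_2&0&10\lambda\kappa&1\\
I_3&0&-10\lambda\kappa&-1\\
I_4&0&z_{iu}-40\gamma&0
\end{array}
\]
Condition (\ref{norm}) holds for every sign matrix $z$.

Let $\beta_a$ be the anchor coefficient, $v\in\R^q$ the candidate coefficients, $v^-$ the negative part of $v$, and $\tau$ the sum of the target coefficients. Define
\begin{gather*}
a=10\lambda\sum_uv_u,\qquad W=10\lambda\beta_a+a+(10\lambda+\kappa/20)\tau,\qquad V=\kappa a+\tau,\\
y_i=\sum_u(z_{iu}-40\gamma)v_u+b_ic,\qquad\mu_u=\frac1{2m}\sum_{i\in I_4}(z_{iu}-40\gamma).
\end{gather*}
In the four groups, $\langle\x_i,{\bf w}\rangle$ equals $W+b_ic$, $V+b_ic$, $-V+b_ic$ and $y_i$, respectively.

Write $\ell(y)=\log2-y/2+h(y)$ with $h(y)=\log\cosh(y/2)$. The function $h$ is even and convex, and
\begin{equation}\label{h}
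\tfrac19\min\{y^2,|y|\}\le h(y)\le\tfrac18y^2,\qquad h(y)\ge\nu y-4\nu^2\quad\text{for }|\nu|\le\tfrac12.
\end{equation}
The first pair follows from $y^2/8-y^4/192\le h(y)\le y^2/8$ and convexity. The last inequality follows from (\ref{fenchel}) at the point $\frac12-\nu$, since $f(\frac12-\nu)+\log2\le4\nu^2$.

Let $P_0=\frac34\log2+\min_W\{\ell(W)/4+W/10\}$. The minimum is attained at $W_0=\log\frac32>0.4$. The group $I_1$ contributes at least $\ell(W)/4$ to the objective, by convexity. Moreover,
\[
\lambda\|\beta\|_1\ge W/10+\lambda(|\tau|-\tau)-\kappa\tau/200+2\lambda\|v^-\|_1.
\]
With $H=\frac14(h(V+c)+h(V-c))$, we obtain
\begin{equation}\label{star}
P({\bf w})-P_0\ge H+\lambda(|\tau|-\tau)-\frac{\kappa\tau}{200}+2\lambda\|v^-\|_1-\langle\mu,v\rangle+\frac1m\sum_{i\in I_4}h(y_i).
\end{equation}
Equality holds when $c=0$, $\beta\ge0$ and $W=W_0$.

\subsection{Inactive and Active Targets}

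\begin{lemma}\label{lem:inactive}
Suppose that a nonempty set $S$ of candidates satisfies
\begin{gather}
\gamma\le\mu_u\le2\gamma\ \ (u\in S),\qquad-6\gamma\le\mu_u\le-4\gamma\ \ (u\notin S),\label{mu}\\
\avg_{i\in I_4}\Big(\avg_{u\in S}(z_{iu}-40\gamma)\Big)^2\le500\lambda^2\kappa^2.\label{flat}
\end{gather}
Then every target has margin at least $\kappa/200$.
\end{lemma}

\begin{proof}
Take $c=0$, zero target coefficients, and $v$ constant on $S$ and zero elsewhere, with $a=0.4$. Choose $\beta_a\ge0$ so that $W=W_0$. Then $H\le0.01\kappa^2$, $\langle\mu,v\rangle\ge0.4\kappa^2$, and the last term of (\ref{star}) is at most $\kappa^2/32$. Thus $P^*-P_0\le-\kappa^2/3$.

Now consider a solution. By (\ref{mu}),
\[
\langle\mu,v\rangle\le2\gamma\sum_uv_u+8\gamma\|v^-\|_1\le2\kappa(V-\tau)+2\lambda\|v^-\|_1.
\]
Since $\kappa\le\lambda$, inequality (\ref{star}) gives
\[
-\kappa^2/3\ge H-2\kappa V+\lambda(|\tau|-\tau)+(2-\tfrac1{200})\kappa\tau\ge H-2\kappa V.
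\]
Hence $V\ge\kappa/6$ and $h(V+|c|)\le8\kappa(V+|c|)$. By (\ref{h}), $V+|c|\le72\kappa$.

Let $A\in[0,\lambda]$ be the inner product of $\theta^*$ with the anchor, divided by $m$. For a target $j$, the formula for $\theta^*$ gives
\[
\frac1m\langle\theta^*,\x^j\rangle=\Big(1+\frac\kappa{200\lambda}\Big)A-\frac18\Big(\tanh\frac{c+V}2-\tanh\frac{c-V}2\Big).
\]
The last bracket lies in $[V/2,V]$ by the mean value theorem. So the whole expression lies between $-9\kappa$ and $\lambda+\kappa/200-\kappa/96$. Its absolute value is at most $\lambda-\kappa/200$.
\end{proof}

\begin{lemma}\label{lem:active}
Suppose that numbers $\nu_i\in[-\frac12,\frac12]$, $i\in I_4$, satisfy
\[
\psi_u:=\frac1m\sum_{i\in I_4}\nu_i(z_{iu}-40\gamma)\in[\mu_u,\mu_u+2\lambda]\ \ \text{for all }u,\qquad Q:=\frac1m\sum_{i\in I_4}\nu_i^2\le10^{-5}\kappa^2.
\]
Then each target has a nonzero coefficient in some solution.
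\end{lemma}

\begin{proof}
Take $c=0$, $v=0$, $\tau=\kappa/25$, $\beta\ge0$ and $W=W_0$. This shows $P^*-P_0\le\tau^2/16-\kappa\tau/200=-10^{-4}\kappa^2$.

Now let ${\bf w}$ be any point with $\tau=0$. By (\ref{h}), the Cauchy--Schwarz inequality and convexity,
\[
\frac1m\sum_{i\in I_4}h(y_i)\ge\langle\psi,v\rangle-\tfrac12\sqrt Q\,|c|-4Q,\qquad H\ge\tfrac12h(c)\ge\tfrac12\sqrt Q\,|c|-2Q.
\]
Also $2\lambda\|v^-\|_1+\langle\psi-\mu,v\rangle\ge0$. So (\ref{star}) gives $P({\bf w})-P_0\ge-6Q>-10^{-4}\kappa^2$, and ${\bf w}$ is not optimal. Thus every solution has a nonzero target coefficient. The targets are identical, so their coefficients may be permuted.
\end{proof}

\subsection{Large Sets of Sign Matrices}

\begin{lemma}\label{lem:cube}
Let $\mathcal A\subseteq\{1,-1\}^{K\times q}$ be nonempty and $D=\log(2^{Kq}/|\mathcal A|)$. Let $S'$ contain each of $1,\dots,q$ independently with probability $\rho\le1/2$. Then
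\[
\E\min_{B\in\mathcal A,\ i\le K}\big|\{u\in S':B_{iu}=-1\}\big|\le\rho q\sqrt{2D/(Kq)}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a uniform sign matrix, let $B(Y)$ be a nearest point of $\mathcal A$ in Hamming distance, and let $d$ be that distance. Changing one entry of $Y$ changes $d$ by at most $1$. McDiarmid's inequality \cite{McDiarmid} therefore gives $\Pr\{d\le\E d-x\}\le\exp(-2x^2/(Kq))$ for $x\ge0$. Taking $x=\E d$ and noting that $\Pr\{d=0\}=e^{-D}$, we get $\E d\le\sqrt{KqD/2}$.

Choose a row index $i$ uniformly, independently of $Y$. Put each $u$ with $Y_{iu}=1$ into $S'$ independently with probability $2\rho$. Then $S'$ has the required law. An index $u\in S'$ with $B(Y)_{iu}=-1$ is a position of row $i$ where $Y$ and $B(Y)$ differ. So the expected number of such indices is at most $2\rho\,\E d/K$, which proves the bound.
\end{proof}

\subsection{Completion of the Proof}

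\paragraph{Parameters.}
Let $\zeta=10^{-12}$. Set $\gamma=c_2(km)^{-1/3}$ in case a) and $\gamma=c_2\min\{\lambda^3,1/k\}$ in case b). This determines $\kappa=\sqrt{\gamma/(10\lambda)}$, and $\kappa/200$ is the claimed $\varepsilon$ with $c_1=\sqrt{c_2/10}/200$. Let $K=C_1k$ and $J=\lceil\gamma m/\zeta\rceil$. We choose, in this order, a large integer $C_1$, a small $c_0$, a large $C_0$, a small $c_2$ and a large $C$. We claim that
\begin{equation}\label{cond}
\kappa\le c_0\lambda,\qquad s\le q/2,\qquad m\gamma^2\ge C_0\log p,\qquad JK\le m/400,
\end{equation}
and that $52\gamma\sqrt{JK}\le\zeta/200$ in case a).

Indeed, in both cases the hypothesis on $m$ gives $\gamma\le c_2\lambda^3$, $k\gamma\le c_2$, $s\le10\sqrt m/(c_2C^{1/6})$ and $m\gamma^2\ge c_2^2C^{1/3}\log p$. The first three inequalities of (\ref{cond}) follow. In particular $\gamma m\ge1$, so $JK\le2C_1k\gamma m/\zeta\le2C_1c_2m/\zeta$. In case a), we also have $\gamma^2JK\le2C_1c_2^3/\zeta$. This proves the claim.

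\paragraph{The random data set.}
Fix the seed of the rule. Call the first $JK$ samples of $I_4$ in its order {\it early}, and the other samples of $I_4$ {\it late}. Let $S$ contain each candidate independently with probability $\rho=s/q$. Given $S$, draw the signs $z_{iu}$ independently, with mean $52\gamma$ for $u\in S$ and mean $0$ for $u\notin S$. In case b) only, give all early signs mean $0$. In both cases, the law of the data set does not depend on the seed.

Each of the following three events fails with probability at most $0.01$.
\begin{itemize}
\item $|S|\ge s/2$. This follows from Chebyshev's inequality.
\item Every column mean of $z$ is within $3\gamma$ of its expectation given $S$. This follows from Hoeffding's inequality and (\ref{cond}). At most one percent of $I_4$ is early, so this event implies (\ref{mu}).
\item If $|S|\ge s/2$, then (\ref{flat}) holds. Given such an $S$, the left side of (\ref{flat}) has expectation at most $2/s+(40\gamma)^2\le3\lambda^2\kappa^2$, and Markov's inequality applies.
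\end{itemize}
On these events, Lemma \ref{lem:inactive} shows that the targets have margin at least $\varepsilon$.

\paragraph{The early samples reveal little about $S$.}
Let $Z$ be the matrix of early signs. Let $\chi$ be the total variation distance between the laws of a column of $Z$ given $u\in S$ and given $u\notin S$. In case a), Pinsker's inequality gives $\chi\le52\gamma\sqrt{JK}\le\zeta/200$. In case b), $\chi=0$.

Given $Z$, the candidates belong to $S$ independently, with some probabilities $\rho_u(Z)$. Bayes' formula gives $\E(\rho_u(Z)-\rho)_+=\rho(1-\rho)\chi$. We may generate the data by drawing $Z$ first and then independent uniform variables $\Upsilon_u\in[0,1]$. We set
\[
S=\{u:\Upsilon_u\le\rho_u(Z)\},\qquad S'=\{u:\Upsilon_u\le\rho\},
\]
and finally draw the late signs given $S$. Then $S'$ is independent of $Z$, and $\E|S\setminus S'|\le\zeta s/200$.

\paragraph{Altering the early samples.}
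We use the cut-and-paste argument of communication complexity \cite{KN}. Split $Z$ into $J$ consecutive blocks $Z_1,\dots,Z_J$ of $K$ rows. Let $\sigma_l$ be the state of the rule just after the last row of $Z_l$, and let $\sigma_0$ be the initial state. The samples outside $I_4$ are fixed, so $\sigma_l$ is a function of $\sigma_{l-1}$ and $Z_l$. Let $\mathcal A_l$ be the set of blocks that lead from $\sigma_{l-1}$ to $\sigma_l$ and have the same column sums as $Z_l$. Put $D_l=\log(2^{Kq}/|\mathcal A_l|)$.

Condition on $S$ and the preceding blocks. The pair consisting of $\sigma_l$ and the column sums takes at most $2^{kp}(K+1)^q$ values. Each block has probability at most $e^{52\gamma K|S|}2^{-Kq}$. So a value of the pair that has probability $r$ satisfies $D_l\le52\gamma K|S|+\log(1/r)$. The entropy of the pair is at most the logarithm of its number of values. Taking expectations, we get
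\[
\frac{\E D_l}{Kq}\le26\gamma+\frac{3k}K+\frac{\log(K+1)}K\le\frac12\Big(\frac\zeta{200}\Big)^2,
\]
by the choice of $C_1$ and $c_0$.

For each $l$, choose a block $Z_l'\in\mathcal A_l$ and a row of it that attain the minimum in Lemma \ref{lem:cube} for $S'$. We call these $J$ rows {\it selected}. Replacing every $Z_l$ by $Z_l'$ gives an {\it altered} data set. It has the same vector $\mu$, and by induction on $l$ it leads to the same final state.

Let $e_u$ be the fraction of selected rows with sign $-1$ in column $u$. The sets $\mathcal A_l$ depend only on $Z$, so Lemma \ref{lem:cube} applies conditionally on $Z$. With Jensen's inequality, it gives
\[
\E\sum_{u\in S}e_u\le\E\sum_{u\in S'}e_u+\E|S\setminus S'|\le\zeta s/100.
\]
Hence $\sum_{u\in S}e_u\le\zeta s$, except with probability $0.01$.

\paragraph{The targets are active in the altered data set.}
Condition on $Z$, $S$ and $S'$ with $\sum_{u\in S}e_u\le\zeta s$. The late signs still have their original law given $S$. Put $\phi_u=60\gamma e_u$ for $u\in S$ and $\phi_u=0$ otherwise. Since $\gamma^2s=100\kappa^2$,
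\[
\|\phi\|_2^2\le3600\gamma^2\zeta s=3.6\cdot10^{-7}\kappa^2.
\]
Let $\nu_i=3\gamma m/J\le3\zeta$ on the selected rows and $\nu_i=0$ on the other early rows. On a late row, let $\nu_i$ be $\sum_{u\in S}\phi_u(z_{iu}-52\gamma)$ clipped to $[-\frac12,\frac12]$. We check the hypotheses of Lemma \ref{lem:active} for the altered data set.

Consider a late row $i$. We have $\E\nu_i^2\le\|\phi\|_2^2$. For $u\notin S$, the variables $\nu_i$ and $z_{iu}$ are independent. For $u\in S$,
\[
\mathrm{Cov}(\nu_i,z_{iu})=\frac{1-(52\gamma)^2}2\,\E\big[\nu_i|_{z_{iu}=1}-\nu_i|_{z_{iu}=-1}\big].
\]
The difference in brackets lies in $[0,2\phi_u]$. It equals $2\phi_u$ when the other terms defining $\nu_i$ sum to at most $1/4$ in absolute value, because $2\phi_u\le1/4$. By Chebyshev's inequality, this has probability at least $1-16\|\phi\|_2^2$. Thus the covariance lies in $[\phi_u/2,\phi_u]$ for every $u$. Moreover, $|\E\nu_i\cdot\E(z_{iu}-40\gamma)|\le40\gamma\|\phi\|_2\le\gamma$.

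By Hoeffding's inequality and (\ref{cond}), except with probability $0.01$, the average of $\nu_i(z_{iu}-40\gamma)$ over the late rows is within $\gamma$ of its expectation for all $u$. The number of late rows is between $m/5$ and $m/4$. Their contribution to $\psi_u$ therefore lies in
\[
[\phi_u/10-\gamma/2,\ \phi_u/4+\gamma/2].
\]
The selected rows contribute $3\gamma(1-2e_u-40\gamma)$, and $120\gamma^2\le\gamma/2$. Consequently,
\[
\psi_u\ge2\gamma\ \ (u\in S),\qquad\psi_u\ge-4\gamma\ \ (u\notin S),\qquad\psi_u\le19\gamma\ \ (\text{all }u).
\]
Together with (\ref{mu}), this gives $0\le\psi_u-\mu_u\le25\gamma\le2\lambda$. By Markov's inequality, except with probability $0.01$,
\[
Q\le\frac{9\gamma^2m}J+25\|\phi\|_2^2\le9\zeta\gamma+9\cdot10^{-6}\kappa^2\le10^{-5}\kappa^2.
\]
So Lemma \ref{lem:active} applies, and a safe rule discards no target on the altered data set. The final state is the same on the original data set, so no target is discarded there either.

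We have excluded six events of probability at most $0.01$ each. Thus, for every seed, with probability at least $0.9$ over the data, all targets have margin at least $\varepsilon$ and none is discarded. Averaging over the seed, we find one data set for which this holds with probability at least $0.9$ over the seed. \qed

\end{document}
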